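# On elementary operations for tensors of fixed TT-rank

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the addition of multiples of rows and columns, the only invariants of a matrix are its rank and, for square matrices, its determinant. We ask whether the TT rank of a tensor $U\in K^{n_1\times\cdots\times n_d}$, $n_k\ge2$, is characterized by elementary operations in the same way. Linear operations are too few, but we show that quadratic ones suffice. Adding $BMB$ to one slice of $U$, where $B$ is a parallel slice and $M$ is a constant matrix, is a polynomial automorphism of the tensor space that preserves every TT rank. Over any field, two tensors are connected by such operations exactly if they have the same TT rank and the same value of an explicit determinant. If scalar multiples are admitted, the orbits over $\mathbb C$ are the manifolds of fixed TT rank; over $\mathbb R$, with positive multiples, they are the connected components of these manifolds. Over $\mathbb R$ and $\mathbb C$, one product of linear and quadratic operations maps any finite list of distinct tensors to any other such list with the same ranks and determinants. With operations of higher degree, the classification of single tensors extends to all tree formats over infinite fields.

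**Mathematics Subject Classification** 15A69 · 15A21 · 14R20 · 15A86

## 1 Introduction

Much of the usefulness of the tensor train (TT) format [10] and of the hierarchical format [7] comes from their resemblance to low-rank matrices. Holtz, Rohwedder and Schneider [8] showed that the ranks of a minimal TT decomposition are those of the canonical unfoldings. They also showed that the tensors of TT rank $\underline r$ form a manifold $\mathbb T_{\underline r}$. The tensor space is thus partitioned into manifolds, just as a matrix space is partitioned by rank.

For matrices, this partition has a further explanation: its members are the orbits of row and column operations. No linear group explains the partition for tensors in general. A linear bijection preserving the tensors of rank one is a Kronecker product, up to a permutation of the modes [13]. These maps depend on at most $\sum n_k^2$ parameters, whereas $\dim\mathbb T_{\underline r}$ can be as large as $\prod n_k$. Jacobsson [9] showed that they have a dense orbit in $\mathbb T_{\underline r}$ if $r_{k-1}r_k\le n_k$ for all $k$. This condition excludes the common situation of small modes and large ranks.

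We therefore ask: *is there a group of elementary, possibly nonlinear, transformations of the whole tensor space whose orbits are the TT manifolds?*

The closest results known to us come from affine algebraic geometry. Reichstein [11] proved that algebraic automorphisms act transitively on the strata of the space of $m$-tuples of $n\times n$ matrices modulo conjugation, provided that $m>n$. Transformations that add to one matrix a polynomial in another also appear in the work of Berest and Wilson [4]. For $d=2$ and algebraically closed fields of characteristic zero, Arzhantsev, Flenner, Kaliman, Kutzschebauch and Zaidenberg [2, Sect. 3] showed that finitely many matrices can be moved simultaneously, subject only to their ranks and determinants. They use row and column operations with polynomial coefficients, and start from the classical description of the orbits of single matrices. For tensors, this starting point is what is missing. Normal forms for the TT *representation* of a given tensor, as in [14], address a different question, since they leave the tensor unchanged.

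In this paper we answer the question without any condition relating the ranks to the mode sizes. Section 2 introduces the operations and the determinant. In Sect. 3 we determine the orbits over an arbitrary field by an elimination procedure, see Theorem 1. In Sect. 4 we show that over $\mathbb R$ and $\mathbb C$, operations of degree at most two already move any finite set of tensors simultaneously, see Theorem 2. Section 5 treats general trees, including the Tucker and hierarchical formats. Section 6 contains examples and a global polynomial parametrization.

## 2 TT decompositions and elementary operations: notations and definitions

Let $K$ be a field, $d\ge2$, $n_1,\dots,n_d\ge2$ and $\mathcal V=K^{n_1\times\cdots\times n_d}$. All our maps fix the zero tensor, which we disregard when discussing orbits. We write $\operatorname{col}A$ and $\operatorname{row}A$ for the column and row space of a matrix. All constants in $O(\cdot)$ are absolute.

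### 2.1 Minimal decompositions

The *TT rank* $\underline r=(r_1,\dots,r_{d-1})$ of $U$ consists of the ranks $r_k$ of the unfoldings with row indices $x_1,\dots,x_k$. We put $r_0=r_d=1$. A TT decomposition is a representation

$$U(x_1,\dots,x_d)=\mathbf U_1(x_1)\cdots\mathbf U_d(x_d)$$

by matrix-valued *components* $\mathbf U_k$. The left unfolding $\mathbf L(\mathbf U_k)$ is obtained by stacking $\mathbf U_k(1),\dots,\mathbf U_k(n_k)$ vertically. The right unfolding $\mathbf R(\mathbf U_k)$ is obtained by placing them side by side. The decomposition is *minimal* if every left unfolding has full column rank and every right unfolding has full row rank.

The left part $\mathbf U^{\le k}$ is the matrix with rows $\mathbf U_1(x_1)\cdots\mathbf U_k(x_k)$. The right part $\mathbf U^{\ge k}$ is the matrix with columns $\mathbf U_k(x_k)\cdots\mathbf U_d(x_d)$. Empty products equal $1$.

The following is essentially [8, Theorem 1 and Lemma 2]. We recall the argument in a form valid over any field.

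**Lemma 1** *Every $U\ne0$ has a minimal decomposition. In any such decomposition, $\mathbf U_k(x)\in K^{r_{k-1}\times r_k}$, and both $\mathbf U^{\le k}$ and $\mathbf U^{\ge k+1}$ have rank $r_k$. The other minimal decompositions are obtained by the gauge transformations*

$$\mathbf U_k(x)\mapsto G_{k-1}^{-1}\mathbf U_k(x)G_k,\qquad G_k\in GL(r_k),\quad G_0=G_d=1. \tag{1}$$

*Proof* Up to the order of the rows, $\mathbf U^{\le k}=(I\otimes\mathbf U^{\le k-1})\mathbf L(\mathbf U_k)$. For a minimal decomposition, the left parts therefore have full column rank. Likewise, the right parts have full row rank. The $k$-th unfolding equals $\mathbf U^{\le k}\mathbf U^{\ge k+1}$, so the columns of $\mathbf U^{\le k}$ are a basis of its column space.

Conversely, these column spaces are nested, so any choice of bases determines unique components through the recursion above. They are minimal, since otherwise some unfolding would have rank less than $r_k$. A change of bases gives (1). □

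For $K=\mathbb R$, we may use fixed columns of the unfoldings as bases near a given point of $\mathbb T_{\underline r}$. The components then depend continuously on $U\in\mathbb T_{\underline r}$.

### 2.2 Elementary operations

Fixing $x_k=s$ gives a *slice* of $U$, which we regard as a matrix

$$U[k,s]\in K^{(n_1\cdots n_{k-1})\times(n_{k+1}\cdots n_d)}.$$

Let $s\ne t$. The *linear* and *quadratic elementary operations* are

$$U[k,s]\ \leftarrow\ U[k,s]+\lambda\,U[k,t], \tag{2}$$

$$U[k,s]\ \leftarrow\ U[k,s]+U[k,t]\,M\,U[k,t]. \tag{3}$$

Here $\lambda\in K$, and $M$ is a constant matrix of the transposed size. The entries with $x_k\ne s$ are not changed. Replacing $\lambda$ by $-\lambda$, or $M$ by $-M$, gives the inverse. Thus (2) and (3) are polynomial automorphisms of $\mathcal V$. We denote the group they generate by $\mathcal E$.

### 2.3 Tight positions and the determinant

We call the position $k$ *tight* for $\underline r$ if $r_k=n_kr_{k-1}$ or $r_{k-1}=n_kr_k$. Let $S$ be the set of tight positions. For $k\in S$, exactly one of the two unfoldings of a minimal component $\mathbf U_k$ is square. Let $\delta_k\in K^*$ be its determinant. With $\gamma_k=\det G_k$, the transformation (1) multiplies $\delta_k$ by

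$$\chi_k(\gamma)=\begin{cases}\gamma_{k-1}^{-n_k}\,\gamma_k&\text{if }r_k=n_kr_{k-1},\\[2pt] \gamma_{k-1}^{-1}\,\gamma_k^{n_k}&\text{if }r_{k-1}=n_kr_k.\end{cases} \tag{4}$$

This defines a homomorphism $\chi:(K^*)^{d-1}\to(K^*)^S$. By Lemma 1, the class

$$\operatorname{Det}U:=[(\delta_k)_{k\in S}]\ \in\ \Delta_{\underline r}:=(K^*)^S/\operatorname{im}\chi$$

depends only on $U$. If $\mathbb T_{\underline r}\neq\emptyset$, every class occurs, because minimal components can be chosen independently of each other. For $d=2$, the group $\Delta_{\underline r}$ is trivial unless $r_1=n_1=n_2$. In that case $\operatorname{Det}$ is the usual determinant.

## 3 The orbits of the elementary operations

**Theorem 1** (Elimination for tensor trains) *Let $K$ be any field.*

(a) *Every element of $\mathcal E$ preserves the TT rank and the determinant of every nonzero tensor.*

(b) *If $U,V\in\mathbb T_{\underline r}$ and $\operatorname{Det}U=\operatorname{Det}V$, then $U$ can be transformed into $V$ by*
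$$O\Big(\sum_{k=1}^dn_k^2\min(r_{k-1},r_k)\Big)$$
*quadratic operations. The matrices $M$ used at position $k$ can be chosen with at most $r_{k-1}r_k$ nonzero entries.*

*The orbits of $\mathcal E$ in a nonempty $\mathbb T_{\underline r}$ are therefore in bijection with $\Delta_{\underline r}$.*

**Corollary 1** *If $K$ is algebraically closed, the orbits of the group generated by $\mathcal E$ and the maps $U\mapsto cU$, $c\ne0$, are the nonempty sets $\mathbb T_{\underline r}$. If $K=\mathbb R$ and only $c>0$ is admitted, the orbits are the connected components of these sets. In both cases, $\mathcal E$ alone has the same orbits in $\mathbb T_{\underline r}$ if at least one position is not tight.*

### 3.1 Reduction to one component; proof of Theorem 1(a)

Take a minimal decomposition and fix $k$. Write $n=n_k$, $p=r_{k-1}$, $q=r_k$ and $A_s=\mathbf U_k(s)$. Then

$$U[k,s]=\mathbf U^{\le k-1}A_s\mathbf U^{\ge k+1}.$$

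Hence (3) leaves the other components unchanged and acts on $A=(A_1,\dots,A_n)$ by

$$A_s\leftarrow A_s+A_tXA_t,\qquad X=\mathbf U^{\ge k+1}M\,\mathbf U^{\le k-1}. \tag{5}$$

By Lemma 1, $\mathbf U^{\ge k+1}$ has a right inverse with $q$ nonzero rows, and $\mathbf U^{\le k-1}$ has a left inverse with $p$ nonzero columns. Thus every $X\in K^{q\times p}$ arises from an $M$ with at most $pq$ nonzero entries.

We call (5), with arbitrary $X$, a *move*. Equivalently, a move adds to $A_s$ any matrix whose columns lie in $\operatorname{col}A_t$ and whose rows lie in $\operatorname{row}A_t$. The effect of (2) on $A$ is therefore also a move.

Minimality of $A$ means that

$$\sum_s\operatorname{col}A_s=K^p,\qquad\sum_s\operatorname{row}A_s=K^q. \tag{6}$$

A move is a block row operation on $\mathbf L(A)$ and also a block column operation on $\mathbf R(A)$. It thus preserves (6) and the determinant of a square unfolding. Together with Lemma 1, this proves (a). □

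Part (b) rests on the following converse, which is proved in Sects. 3.2 and 3.3.

**Proposition 1** *Let two $n$-tuples of $p\times q$ matrices satisfy (6). If $q=np$ or $p=nq$, assume that their square unfoldings have the same determinant. Then they are connected by $O(n^2\min(p,q))$ moves.*

Transposition takes moves to moves, so we assume $p\le q$ in the proof. By (6), we also have $q\le np$.

### 3.2 Slices of full rank

We call $A$ *regular* if it satisfies (6) and every $A_s$ has rank $p$.

**Lemma 2** *Every tuple satisfying (6) can be made regular by at most $3np$ moves.*

*Proof* Suppose that $\operatorname{rank}A_s<p$. By (6) there are $t,t'\ne s$ with

$$\operatorname{col}A_t\not\subseteq\operatorname{col}A_s,\qquad\operatorname{row}A_{t'}\not\subseteq\operatorname{row}A_s.$$

If neither $A_t$ nor $A_{t'}$ has both properties, then $t\ne t'$ and $A_t+A_{t'}$ has both. In that case we temporarily add $A_{t'}$ to $A_t$.

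One move now adds to $A_s$ a matrix $uv^T$ with $u\notin\operatorname{col}A_s$ and $v\notin\operatorname{row}A_s$. This raises its rank by one. After the temporary move is undone, the other slices are as before. □

If $A_t$ has rank $p$, the moves (5) are exactly the substitutions $A_s\leftarrow A_s+YA_t$ with $Y\in K^{p\times p}$. For a subspace $W\subseteq K^q$, we write $B\equiv B'\pmod W$ if the rows of $B-B'$ lie in $W$. We shall use the following fact.

**(F)** *If the rows of $B,B'\in K^{p\times q}$ span the same subspace of $K^q/W$, then $B'\equiv YB\pmod W$ for some $Y\in GL(p)$. If this subspace has dimension less than $p$, one can take $\det Y=1$.*

Indeed, two linear surjections from $K^p$ onto the same space differ by an automorphism of $K^p$. Its determinant can be adjusted on the kernel if the kernel is nonzero.

**Lemma 3** *Let $B,C,B',C'\in K^{p\times q}$ have rank $p$, and let*
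$$\operatorname{row}B+\operatorname{row}C=\operatorname{row}B'+\operatorname{row}C'=:W.$$
*If $\dim W=2p$, assume that $\binom{B'}{C'}=g\binom BC$ with $\det g=1$. Then $(B,C)$ can be transformed into $(B',C')$ by $O(p)$ moves.*

*Proof* Suppose first that $\dim W=2p$. Then both slices keep rank $p$ under all moves. It suffices to write $g$ as a product of $O(p)$ upper or lower block unitriangular matrices with blocks of size $p$.

By Gauss–Jordan elimination, $g$ is a product of $O(p)$ matrices $I+ce_j^T$ with $c_j=0$. Split $c=c'+c''$, with $c'$ supported in the block containing $j$ and $c''$ in the other block. Then
$$I+ce_j^T=(I+c'e_j^T)(I+c''e_j^T).$$
The second factor is block unitriangular. For any index $l$ in the other block, the first factor is the commutator of the block unitriangular matrices $I+c'e_l^T$ and $I+e_le_j^T$.

Now let $\dim W<2p$. We first change bases and then row spaces.

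*Step 1: $(B,C)$ can be transformed into $(YB,C)$ for every $Y\in GL(p)$.* The matrix $Y$ is a product of $O(p)$ invertible rank-one perturbations of the identity. We show that each takes at most three moves. So let $YB=B+yv^T$ with $v\in\operatorname{row}B$.

If $v\in\operatorname{row}C$, one move suffices. Otherwise we use that $\operatorname{row}B\cap\operatorname{row}C\ne0$. Choose $a\ne0$ with $w^T:=a^TC\in\operatorname{row}B$, and choose $b$ with $a^Tb=1$. One move replaces $C$ by

$$\widetilde C=C+b(v-w)^T.$$

This matrix has rank $p$. Indeed, since $v-w\notin\operatorname{row}C$, the equation $x^T\widetilde C=0$ forces $x^Tb=0$ and then $x=0$. Moreover, $a^T\widetilde C=v^T$. A second move can therefore add $yv^T$ to $B$. A third restores $C$, because $\operatorname{row}(YB)=\operatorname{row}B$.

The same argument applies with the two slices exchanged.

*Step 2: changing the row spaces.* Let $P\subseteq W$ have dimension $p$ and satisfy $P+\operatorname{row}C=W$. By (F), some matrix with row space $P$ is congruent to $B$ modulo $\operatorname{row}C$. Thus one move changes the row space of the first slice to $P$. Again the same holds with the slices exchanged.

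The spaces $\operatorname{row}B$ and $\operatorname{row}B'$ have a common complement in $W$. This holds over every field, since a vector space is never the union of two proper subspaces. Enlarge this complement to a $p$-dimensional space $Q\subseteq W$. Three moves change the row spaces as follows:

$$(\operatorname{row}B,\operatorname{row}C)\to(\operatorname{row}B,Q)\to(\operatorname{row}B',Q)\to(\operatorname{row}B',\operatorname{row}C').$$

Two applications of Step 1 finish the proof. □

The lemma has the following consequence for two slices $B,C$ of a regular tuple.

**(G)** *By $O(p)$ moves between $B$ and $C$, the slice $B$ can be replaced by any $B'$ of rank $p$ with rows in $\operatorname{row}B+\operatorname{row}C$, in such a way that the resulting tuple is regular.*

To see this, choose $C'$ of rank $p$ such that the sum of the two row spaces is unchanged. If this sum has dimension $2p$, rescale one row of $C'$ to meet the determinant condition.

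### 3.3 Elimination; proof of Proposition 1

Let $J$ be the tuple for which the $np$ rows of $\mathbf L(J)$ run cyclically through the unit vectors $e_1,\dots,e_q$. If $q=np$, multiply the last row by $\det\mathbf L(A)$, so that $\det\mathbf L(J)=\det\mathbf L(A)$. Since $p\le q\le np$, the tuple $J$ is regular. The spaces $W_j=\sum_{i\le j}\operatorname{row}J_i$ have dimension $\min(jp,q)$.

Moves are reversible, so it suffices to transform $A$ into $J$. By Lemma 2 we may assume that $A$ is regular.

Let $j<n$, and suppose that $A_i=J_i$ for $i<j$. By (6), there are matrices $Y_i$ with

$$J_j\equiv Y_jA_j+\dots+Y_nA_n\pmod{W_{j-1}}. \tag{7}$$

Apply (G) to the last two slices, choosing the new $A_{n-1}$ so that its row space contains the rows of $Y_{n-1}A_{n-1}+Y_nA_n$. Then (7) holds with one term fewer. Continuing down to the pair $(j,j+1)$, we obtain $J_j\equiv YA_j\pmod{W_{j-1}}$ for some $Y$.

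It follows that $W_j\subseteq W_{j-1}+\operatorname{row}A_j$. The right-hand side has dimension at most $\min(jp,q)$, so equality holds. By (F), we may take $Y$ invertible. Use (G) on the pair $(j,j+1)$ to replace $A_j$ by $YA_j$. Then at most $j-1$ moves using the slices $J_1,\dots,J_{j-1}$ give $A_j=J_j$. The tuple is again regular.

It remains to treat $j=n$. The rows of both $A_n$ and $J_n$ span $K^q/W_{n-1}$. Hence $J_n\equiv YA_n\pmod{W_{n-1}}$ with $Y$ invertible. If $q<np$, the quotient has dimension less than $p$, and (F) allows us to take $\det Y=1$. If $q=np$, then $\det Y=1$ follows from $\det\mathbf L(J)=\det\mathbf L(A)$. Lemma 3 now replaces $(A_{n-1},A_n)$ by $(A_{n-1},YA_n)$, and at most $n-1$ further moves give $A=J$.

We have used Lemma 3 $O(n^2)$ times, so the total number of moves is $O(n^2p)$. □

### 3.4 Proofs of Theorem 1(b) and Corollary 1

If $\operatorname{Det}U=\operatorname{Det}V$, we can choose minimal decompositions of $U$ and $V$ with the same numbers $\delta_k$. Use Proposition 1 to transform $\mathbf U_k$ into $\mathbf V_k$, for $k=1,\dots,d$ in turn. The decomposition remains minimal throughout. By Sect. 3.1, each move is induced by one quadratic operation of the stated sparsity. This proves Theorem 1(b). □

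For the corollary, let $U,V\in\mathbb T_{\underline r}$. Multiplying a tight component by a scalar $c_k$ multiplies $\delta_k$ by $c_k^{\max(r_{k-1},r_k)}$. If $K$ is algebraically closed, we can thus match the determinants of $U$ with those of $V$. This replaces $U$ by $cU$, where $c=\prod c_k$. If some position is not tight, we can divide its component by $c$, so that $U$ itself is unchanged. In either case Theorem 1 applies.

Now let $K=\mathbb R$. The vector $(\operatorname{sign}\delta_k)_{k\in S}$, taken modulo the sign changes caused by (4), is locally constant on $\mathbb T_{\underline r}$. Two tensors in one connected component therefore have decompositions whose determinants have the same signs. The preceding argument then works with $c_k>0$. Conversely, the orbits are path connected, since each generator lies on a one-parameter subgroup. □

## 4 Simultaneous transformation of finitely many tensors

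A linear group preserves all linear relations between tensors. The next result shows that $\mathcal E$ preserves no relation between finitely many tensors beyond equality and their individual invariants.

**Theorem 2** (Multiple transitivity) *Let $K=\mathbb R$ or $\mathbb C$. Let $U^1,\dots,U^m$ and $V^1,\dots,V^m$ be two lists, each consisting of distinct nonzero tensors. There is a $\Phi\in\mathcal E$ with $\Phi(U^j)=V^j$ for all $j$ if and only if, for each $j$, the tensors $U^j$ and $V^j$ have the same TT rank and the same determinant.*

The proof combines Theorem 1 with two ideas from [2, 3]. A vector field can be localized by multiplying it by one of its invariants, and fields of high degree can be obtained as brackets of a few fields of low degree.

### 4.1 The Lie algebra of the quadratic operations

Fix a position $k$ and nonzero vectors $e,h\in K^{n_k}$ with $h^Te=0$. Put $B_h=\sum_th_tU[k,t]$. For vectors $\varphi,\psi$ of suitable lengths, define a vector field $Z$ and a linear form $\ell$ on $\mathcal V$ by

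$$Z(U)[k,s]=e_s\,B_h\varphi\psi^TB_h,\qquad\ell(U)=\psi^TB_h\varphi, \tag{8}$$

where $e_s$ denotes the $s$-th entry of $e$. Let $\mathcal F$ be the family of all these fields. Let $\mathfrak g$ be the Lie algebra it generates, with bracket $[X,Y]=DY\cdot X-DX\cdot Y$.

Since $h^Te=0$, the flow of $Z$ is $U\mapsto U+\tau Z(U)$. It is conjugate to an operation (3) by an element of $SL(n_k)$ acting on mode $k$. The operations (2) generate $SL(n_k)$, so the flow lies in $\mathcal E$. Conversely, every operation (3) is a product of such flows, because $M$ is a sum of rank-one matrices. By Theorem 1(b), the flows of $\mathcal F$ have the same orbits as $\mathcal E$.

**Lemma 4** *For $Z,\ell$ as in (8) and every polynomial $f$ in one variable, $f(\ell)Z\in\mathfrak g$.*

*Proof* The family $\mathcal F$ is invariant under changes of basis in mode $k$. We may therefore take $e=(1,0,\dots,0)$ and $h=(0,1,0,\dots,0)$. Write $A=U[k,1]$, $B=U[k,2]$ and $M=\varphi\psi^T$. We list only the first two slices of each field, the others being zero. Thus $Z=(BMB,0)$, and $MBM=\ell M$.

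The choice $e=(1,-\tau,0,\dots,0)$, $h=(\tau,1,0,\dots,0)$ gives the member

$$\big((B+\tau A)M(B+\tau A),\ -\tau(B+\tau A)M(B+\tau A)\big)$$

of $\mathcal F$. Its coefficient of $\tau$, namely
$$Y=(AMB+BMA,\,-BMB),$$
lies in the span of $\mathcal F$.

The derivatives of $\ell$ and $BMB$ along $Y$ are $-\ell^2$ and $-2\ell BMB$. Also, $DY\cdot Z=2\ell Z$. Hence

$$[\ell^jZ,Y]=2\ell^{j+1}Z+(j+2)\ell^{j+1}Z=(j+4)\,\ell^{j+1}Z,$$

and the assertion follows by induction on $j$. □

### 4.2 Proof of Theorem 2

Necessity is Theorem 1(a). For sufficiency we use two classical results, see [1, Chap. 5].

- *Orbit theorem.* Each orbit of a family of complete real-analytic vector fields is a connected immersed submanifold. Its tangent space at any point consists of the values there of the generated Lie algebra.
- *Chow–Rashevskii theorem.* If the generated Lie algebra spans every tangent space of a connected manifold, that manifold is a single orbit.

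For $K=\mathbb C$ we apply them to the underlying real manifolds. The real and complex Lie algebras generated by $\mathcal F$ coincide, since $\mathcal F$ is closed under complex scalar multiples.

Let $O_j$ be the orbit containing $U^j$ and $V^j$. It contains an orbit of $SL(n_1)$ that maps linearly onto $K^{n_1}\setminus\{0\}$, so $\dim O_j\ge2$. Let
$$\Omega\subseteq O_1\times\dots\times O_m$$
be the set of lists with distinct entries. Its complement is a finite union of closed submanifolds of codimension at least two. Hence $\Omega$ is connected.

We let $\mathcal F$ act diagonally on $\Omega$. By the Chow–Rashevskii theorem, it suffices to show the following: for every $(T^1,\dots,T^m)\in\Omega$, every $i$ and every tangent vector $\xi$ of $O_i$ at $T^i$, some field in $\mathfrak g$ equals $\xi$ at $T^i$ and vanishes at all other $T^j$.

Call a field (8) *separating* if its form $\ell$ takes distinct values at $T^1,\dots,T^m$. For $j\ne j'$, the expression $\ell(T^j-T^{j'})$ is a nonzero trilinear form in $(\psi,h,\varphi)$. An arbitrarily small perturbation of these vectors, with $e$ adjusted to keep $h^Te=0$, thus makes any member of $\mathcal F$ separating. The span of $\mathcal F$ is finite-dimensional, so the separating fields span it.

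By the orbit theorem, $\xi$ is therefore the value at $T^i$ of a linear combination of iterated brackets of separating fields $Z_1,\dots,Z_N$. Let $L$ bound the lengths of these brackets, and let $\ell_a$ be the form belonging to $Z_a$. By Hermite interpolation, choose a polynomial $f_a$ such that $f_a-1$ vanishes to order $L$ at $\ell_a(T^i)$ and $f_a(\ell_a(T^j))=0$ for $j\ne i$.

Replace each $Z_a$ by $f_a(\ell_a)Z_a$, which lies in $\mathfrak g$ by Lemma 4. The values of the brackets at $T^i$ do not change, since they involve only derivatives of order less than $L$. At every other $T^j$ all the new fields vanish, and so do their brackets. □

## 5 General tree formats

The operation (3) uses a free index $x_k$ to separate the slice that is read from the slice that is changed. The inner components of the Tucker and hierarchical formats have no free index. We show that the classification nevertheless persists if higher degrees are allowed.

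### 5.1 Shears and the main result

Let a finite tree with at least two vertices be given, with a mode size $n_v\ge1$ at each vertex $v$. Each edge defines an unfolding of a tensor in $\bigotimes_vK^{n_v}$. The ranks of these unfoldings form the *tree rank*.

A representation has one component at each vertex. It is *minimal* if, for each component and each incident edge, the unfolding with that edge as row index has full row rank. Lemma 1 carries over by induction over the branches; see also [6, 12]. For $K=\mathbb R$, so does the locally continuous choice of components.

We call $v$ *tight* if one of these unfoldings of its component is square. We then fix one such unfolding and denote its determinant by $\delta_v$.

Suppose that $v$ has $m$ incident edges. Write the tensor space as $W_0\otimes W_1\otimes\dots\otimes W_m$, where $W_0=K^{n_v}$ and the other factors belong to the branches. For a tensor $T$, let $V_i(T)\subseteq W_i$ be the column space of its $i$-th unfolding, and put

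$$\mathcal C_v(T)=W_0\otimes V_1(T)\otimes\dots\otimes V_m(T).$$

This is the space of tensors obtained from a minimal representation of $T$ by changing only the component at $v$. None of their ranks exceeds the corresponding rank of $T$.

A *shear* at $v$ is a map $T\mapsto T+P(T)$, where $P$ is polynomial with coefficients in $K$ and

$$P(T)\in\mathcal C_v(T),\qquad P(T+\tau P(T))=P(T) \tag{9}$$

for all $T$ and $\tau$ over the algebraic closure $\overline K$. Its inverse is the shear $T\mapsto T-P(T)$. Neither map increases any rank, so both preserve the tree rank.

**Theorem 3** (Tree formats) *Let $K$ be infinite. Two nonzero tensors are related by a product of shears if and only if they have the same tree rank and admit minimal representations with the same $\delta_v$ at all tight vertices.*

*In particular, if $K$ is algebraically closed, the polynomial automorphisms preserving all tree ranks act transitively on each set of fixed tree rank. If $K=\mathbb R$, they relate any two tensors in the same connected component of such a set.*

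### 5.2 Proof of Theorem 3

Along a line $U+\tau P(U)$, only the component at $v$ changes. It stays minimal for all $\tau\in\overline K$, since the ranks are preserved. If $v$ is tight, $\delta_v$ is thus a polynomial in $\tau$ without zeros in $\overline K$, and hence constant. This proves necessity.

For sufficiency we change the components one at a time. Fix $v$ and $U$. Write $V_0=W_0$, $V_i=V_i(U)$ for $i\ge1$, and $\rho_i=\dim V_i$.

*Tight vertices.* Let $i$ be the chosen edge. Two components with equal $\delta_v$ differ by an element of $SL(V_i)$. It suffices to realize a transvection $I+u\eta^T$, where $0\ne u\in V_i$ and $\eta^Tu=0$.

Regard tensors as matrices through the $i$-th unfolding. Choose $\varphi,\zeta$ with $U\varphi=u$ and $\zeta^Tu=1$, and define

$$u(T)=T\varphi,\qquad\eta(T)=(\zeta^Tu(T))\,\eta-(\eta^Tu(T))\,\zeta,\qquad P(T)=u(T)\,\eta(T)^T\,T.$$

Then $P(T)\in\mathcal C_v(T)$. Since $\eta(T)^Tu(T)=0$ identically, the quantities $u(T)$, $\eta(T)$ and $\eta(T)^TT$ do not change when a multiple of $P(T)$ is added to $T$. Thus (9) holds, and $U+P(U)=(I+u\eta^T)U$.

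*Vertices that are not tight.* Consider $E=u_0\otimes\dots\otimes u_m$ with $0\ne u_j\in V_j$, and put $\hat u_i=\bigotimes_{j\ne i}u_j$. We call $E$ *admissible* for a tensor in $\mathcal C_v(U)$ if, for each $i\ge1$, appending the row $\hat u_i$ to the $i$-th unfolding of that tensor gives a matrix of rank $\rho_i+1$.

This is a Zariski open condition on the tensor and the vectors $u_j$. As $v$ is not tight, the $i$-th row space of $U$ is a proper subspace of $\bigotimes_{j\ne i}V_j$. Generic vectors $u_j$ therefore give an $E$ that is admissible for $U$. Since $K$ is infinite, these $E$ span $\mathcal C_v(U)$.

We claim that for every $E$ admissible for $U$ there is a $P$ satisfying (9) with $P(U)=E$.

For $j=0,\dots,m$, choose linear forms $\alpha_{j,1},\dots,\alpha_{j,\rho_j-1}$ on $W_j$ whose common kernel in $V_j$ is $Ku_j$. For $i\ge1$, let $\mathcal A_i$ be the span of those product forms on $\bigotimes_{j\ne i}W_j$ that have some $\alpha_{j,b}$ as a factor. Their common kernel in $\bigotimes_{j\ne i}V_j$ is $K\hat u_i$. By admissibility, this line meets the $i$-th row space of $U$ only in zero. The contractions of $U$ with the forms in $\mathcal A_i$ thus span $V_i$.

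Choose $\rho_i$ forms in $\mathcal A_i$ whose contractions with $U$ are a basis of $V_i$. Denote their contractions with an arbitrary tensor $T$ by $y_{i,1}(T),\dots,y_{i,\rho_i}(T)\in V_i(T)$. By expansion along the first row, define the vector

$$u_i(T)=\det\begin{pmatrix}y_{i,1}(T)&\cdots&y_{i,\rho_i}(T)\\ \alpha_{i,1}(y_{i,1}(T))&\cdots&\alpha_{i,1}(y_{i,\rho_i}(T))\\ \vdots&&\vdots\\ \alpha_{i,\rho_i-1}(y_{i,1}(T))&\cdots&\alpha_{i,\rho_i-1}(y_{i,\rho_i}(T))\end{pmatrix}.$$

For every $T$, this vector lies in $V_i(T)$ and is annihilated by all $\alpha_{i,b}$. For $T=U$ it is a nonzero multiple of $u_i$. Put

$$P(T)=c\;u_0\otimes u_1(T)\otimes\dots\otimes u_m(T)\in\mathcal C_v(T),$$

with the constant $c$ chosen so that $P(U)=E$. The contraction of $P(T)$ with any form in $\mathcal A_i$ is zero. Hence $y_{i,a}(T+\tau P(T))=y_{i,a}(T)$ for all $i$ and $a$. This gives (9) and proves the claim.

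Now choose a basis $E_1,\dots,E_N$ of $\mathcal C_v(U)$ consisting of tensors admissible for $U$. Consider those $\tau\in K^N$ for which each $E_j$ is admissible for $U+\sum_{l<j}\tau_lE_l$. They form a Zariski open set containing $0$. For such $\tau$, repeated use of the claim shows that $U+\sum_j\tau_jE_j$ is reached from $U$ by $N$ shears.

The tensors reachable from $U$ thus contain a nonempty Zariski open subset of $\mathcal C_v(U)$. The same holds if we start from any other minimal component at $v$. Two such open sets meet, because $K$ is infinite. This completes the proof of sufficiency.

If $K$ is algebraically closed, rescaling the tight components matches their determinants, as in Sect. 3.4. This only multiplies the tensor by a scalar. If $K=\mathbb R$, the same works for any two sufficiently close tensors of equal tree rank, whose determinants can be chosen with equal signs. The orbits are then open in the set of fixed tree rank, and hence are unions of connected components. □

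## 6 Examples and consequences

### 6.1 Matrix pencils

Regard a tensor in $K^{n\times2\times n}$ as the pair $(A,B)$ of its slices at position $2$. Kronecker products preserve the eigenvalues of a regular pencil up to a Möbius transformation, so they leave continuous invariants when $n\ge4$. In contrast, the single operation $(A,B)\mapsto(A+BMB,B)$ maps $(A,I)$ to $(A+M,I)$. It changes eigenvalues and Jordan structure at will, while preserving the TT rank of every tensor in the space.

### 6.2 Connected components

By Sect. 3.4, a nonempty real TT manifold has $2^{|S|-\rho}$ connected components, where $\rho$ is the rank modulo $2$ of the matrix of exponents in (4). If all $n_k$ are even, this number is $2^b$, where

$$b=\#\{k:\ r_k=n_kr_{k-1}=n_{k+1}r_{k+1}\}.$$

Indeed, the rows of the exponent matrix are then unit vectors modulo $2$, and two of them coincide exactly at these $k$. For the corresponding question about multilinear rank, see [5].

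The restriction to connected components over $\mathbb R$ cannot in general be removed by admitting other polynomial automorphisms. Consider $\mathbb R^{2\times2\times2\times2}$, and let $\Phi$ be a polynomial automorphism preserving all TT ranks. The maps $\Phi(\tau U)/\tau$ join $\Phi$ to its linear part. This linear part also preserves all TT ranks, by semicontinuity of rank applied to $\Phi$ and $\Phi^{-1}$.

By [13] the linear part is a Kronecker product, since no nontrivial permutation of the four modes preserves all TT ranks. It therefore multiplies the determinant of the middle $4\times4$ unfolding by a square. Hence $\Phi$ preserves the sign of this determinant on $\mathbb T_{(2,4,2)}$.

### 6.3 A global parametrization without loss of rank

The polynomial parametrization of [8, Lemma 8] is only guaranteed to take values in $\mathbb T_{\underline r}$ near its base point. At the price of redundant parameters, Theorem 1 gives a global version.

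**Corollary 2** *Suppose that $\mathbb T_{\underline r}\ne\emptyset$ and that some position is not tight. Let $O=\mathbb T_{\underline r}$ if $K=\mathbb C$, and let $O$ be a connected component of $\mathbb T_{\underline r}$ if $K=\mathbb R$. Then $O$ is the image of a polynomial map $K^N\to\mathcal V$ for some $N$. Any finitely many tensors in $O$ can be interpolated, at prescribed distinct times, by a polynomial curve that lies in $O$ at all times.*

*Proof* List all triples $(k,s,t)$ with $s\ne t$, and repeat this list as often as the bound in Theorem 1(b) requires. Apply the corresponding operations (3) to a fixed $U\in O$, treating the entries of all the matrices $M$ as variables. Since $M=0$ gives the identity, every sequence of operations needed in Theorem 1(b) occurs. By Corollary 1, the image is $O$. To obtain the curve, interpolate preimages of the given tensors in $K^N$. □

## 7 Conclusion

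The TT rank, together with a determinant, is the complete invariant of a group generated by explicit operations of degree at most two. Up to this determinant, the partition studied in [8] is therefore an orbit decomposition, as it is for matrices. Over $\mathbb R$ and $\mathbb C$, the same group moves finite sets of tensors freely within their orbits. For general trees over infinite fields, we obtained the corresponding classification with shears whose degree depends on the ranks. We have not determined the least degree that suffices there.
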